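\documentclass[aps,floatfix]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\def\mat{\mathcal{M}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\cE{\mathcal{E}}
\def\cL{\mathcal{L}}
\def\dist{\operatorname{dist}}

\begin{document}

\title{On the high-density localization threshold of Euclidean Random Matrices with Mat\'ern couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Laplacian Euclidean random matrices on Poisson points of density $\rho$ are studied in dimension $D\ge2$, for the couplings $\hat f(p)=(1+p^2)^{-m}$ with integer $m>D/2$. These include the exponential coupling in three dimensions. For large $\rho$, almost all eigenvalues have the form $\rho+\ell\sqrt\rho$ with $\ell$ of order one, a window in which the $1/\rho$ expansion breaks down. We show that transport in this window has an exact threshold as $\rho\to\infty$: the critical level $\ell_c$ for the crossing of large annuli by the excursion sets of the Gaussian field with covariance $f*f$. Above any level $\ell>\ell_c$, and at every large enough density, the spectrum is pure point and the eigenvectors decay exponentially at a rate independent of $\rho$. This covers a positive fraction of all modes. At such levels the transmission between two regions, maximized over all times, converges in law to the indicator that they are connected in the excursion set. Below $\ell_c$ the transmission across arbitrarily large annuli tends to one with probability bounded away from zero, the limit $\rho\to\infty$ being taken first. Extended states at finite density are not claimed.
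\end{abstract}

\maketitle

\section{Introduction}

Euclidean random matrices (ERM)~\cite{MPZ} describe systems whose only disorder lies in the positions of their constituents, such as vibrating glasses, impurity bands and clouds of scatterers~\cite{GS}. Let $X\subset\R^D$ be a Poisson process of density $\rho$, whose points we call particles. The Laplacian ERM with coupling $f$ acts on $\ell^2(X)$ by
\begin{equation}
(\mat u)(x)=\sum_{y\in X}f(x-y)\,[u(x)-u(y)].\label{ERM}
\end{equation}
Its eigenvalues are the squared frequencies of a network of springs. We normalize $\int f=1$.

The main analytical tool for this model is the expansion of the averaged resolvent in powers of $1/\rho$, around the dispersion relation $\epsilon(p)=\rho[1-\hat f(p)]$. Grigera, Martin-Mayor, Parisi, Urbani and Verrocchio~\cite{GMPUV} organized this expansion and derived Rayleigh damping from it at all orders; see also~\cite{GanS,VF}. Sound waves, however, are a vanishing fraction of the modes at high density. The others lie within $O(\sqrt\rho)$ of $\epsilon(\infty)=\rho$. They form the peak of the density of states which Ref.~\cite{BVF} interprets as the boson peak of the model, and there the expansion has no small parameter.

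A basic question is which of these modes are localized. Ciliberti et al.~\cite{CGMPV} estimated the mobility edge of an ERM by replacing Euclidean space with a random graph. Krich and Aspuru-Guzik~\cite{KA} computed localization lengths numerically for exponential hopping. For Gaussian $f$, Baumg\"artel, Vogel and Fuchs~\cite{BVF} observed a transition to localized modes inside the peak. We know of no rigorous determination of such a threshold for an ERM.

In this work we determine it as $\rho\to\infty$, for the Mat\'ern couplings $\hat f(p)=(1+p^2)^{-m}$ with integer $m>D/2$ and $D\geq2$. The threshold is $\rho+\ell_c\sqrt\rho$, where $\ell_c$ is a critical percolation level of the Gaussian field with covariance $f*f$. Above any level $\ell>\ell_c$ we prove Anderson localization at large finite density. Below $\ell_c$ we prove that waves cross arbitrarily large distances in the limit $\rho\to\infty$, so that no dynamical localization bound can hold uniformly in $\rho$.

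The idea that a mobility edge may approach a classical percolation threshold goes back to Ziman and to Zallen and Scher~\cite{ZS}. The closest rigorous results concern random Landau Hamiltonians in the plane. There, percolation arguments give localization away from the band centers~\cite{Landau}, and the Hall conductance forces transport near them~\cite{GKS}. Mobility edges have also been located asymptotically on trees and random regular graphs of large degree~\cite{trees}. For Schr\"odinger operators with a Poisson potential, localization is known at the bottom of the spectrum~\cite{GHK}. Our problem differs from these in that the energies lie in the bulk, there is no topological invariant or tree recursion, and the hopping, of size $\rho$, is much larger than the disorder, of size $\sqrt\rho$.

The paper is organized as follows. Sec.~\ref{S:case} explains the physical mechanism, and sec.~\ref{S:main} states the results. Sec.~\ref{S:screen} proves the screening estimate on which the rest depends. Localization is established in sec.~\ref{S:loc}, and the limit of the transmission is computed in sec.~\ref{S:trans}. The estimates on the density field are proved in the appendix.

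\section{A case study: vibrations near the main peak}\label{S:case}

Write
\begin{equation}
\mat=V-F,\qquad V(x)=\sum_{y\in X}f(x-y)=\rho+\sqrt\rho\,\xi_\rho(x),\qquad F_{xy}=f(x-y),\label{split}
\end{equation}
where the terms $y=x$ are included in both $V$ and $F$. The function $V$ is the local stiffness. As $\rho\to\infty$, $\xi_\rho$ tends to the centered Gaussian field $\xi$ with covariance $f*f$. The rest of this section is heuristic and is not used in the proofs.

Apply the Feynman rules of Ref.~\cite{GMPUV} at large momentum and at $z=\rho+O(\sqrt\rho)$. To leading order, each self-energy diagram with $n$ loops and $2n$ vertices equals $(\rho\int f^2)^n/(z-\rho)^{2n-1}$, which is of order $\sqrt\rho$ for every $n$. The one, two and ten such diagrams found there at the first three orders are the irreducible Wick pairings of a Gaussian variable. Summing all pairings amounts to keeping $\xi$ as a frozen landscape.

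If $F$ is replaced by the Fourier multiplier $\rho\hat f(p)$, and $k=hp$ with
\begin{equation}
h=\rho^{-1/(4m)},\label{h}
\end{equation}
then $(\mat-\rho)/\sqrt\rho$ becomes the quantization, with Planck constant $h$, of
\begin{equation}
H(q,k)=\xi(q)-|k|^{-2m}.\label{classical}
\end{equation}
At energy $\ell$ the allowed region is $\{\xi>\ell\}$, and its components act as cavities.

This picture leaves two things open. First, a cavity holds of order $\rho$ modes, most of which vary on scales that Eq.~(\ref{classical}) does not describe. None of them must tunnel to another cavity, however long one waits. Second, a connected region need not be connected by classical trajectories. Here the form of the kinetic energy is decisive. The refractive index $|k|=(\xi-\ell)^{-1/(2m)}$ diverges at the walls, so the shortest optical path between two points avoids the walls and is a true ray.

\section{The main result}\label{S:main}

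Throughout, $D\ge2$, $m>D/2$ is an integer, and
\begin{equation}
\hat f(p)=(1+p^2)^{-m},\qquad\text{that is,}\qquad \cL f=\delta_0,\quad \cL=(1-\Delta)^m.\label{matern}
\end{equation}
For $D=3$ and $m=2$ this is $f(x)=e^{-|x|}/8\pi$.

The operator $\mat$ is nonnegative and almost surely essentially self-adjoint on finitely supported vectors. Indeed, a real $\ell^2$ solution of $\mat u=-u$ can have neither a positive maximum nor a negative minimum. Put
\[
E_\ell=\rho+\ell\sqrt\rho,\qquad P_\ell=1_{(E_\ell,\infty)}(\mat).
\]
We denote by $\Lambda_R(z)$ the closed ball of radius $R$ about $z$, with $\Lambda_R=\Lambda_R(0)$. The unit cell at $z\in\Z^D$ is $\Box_z=z+[-\frac12,\frac12)^D$.

Let $\pi(R,\ell)$ be the probability that a connected subset of $\{\xi\ge\ell\}\cap\Lambda_{2R}$ meets both $\Lambda_R$ and $\partial\Lambda_{2R}$. The critical level is
\begin{equation}
\ell_c=\inf\Big\{\ell:\ \liminf_{R\to\infty}\pi(R,\ell)=0\Big\}.\label{lc}
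\end{equation}
It satisfies $0\le\ell_c<\infty$ (Lemma~\ref{L:perc}). If $2m-D\ge4$, then $f\in C^3$ and Theorem~1.2 of Severo~\cite{Severo} applies: connection probabilities decay exponentially at every level above the one where unbounded components disappear. In that case $\ell_c$ is the usual percolation threshold, and it equals $0$ for $D=2$. The theorems below use only the definition (\ref{lc}).

\begin{theorem}[Localization]\label{T:loc}
For each $\ell>\ell_c$ there is $\rho_0$ such that the following holds for $\rho\ge\rho_0$. Almost surely, the range of $P_\ell$ has an orthonormal basis of eigenvectors of $\mat$ satisfying $|\psi(x)|\le C_\psi e^{-|x|/(20m)}$. Moreover, let $Q(x,y)=\sup_{|g|\le1}|[g(\mat)P_\ell]_{xy}|$, the supremum being over Borel functions. For $z\in\Z^D$ with $|z|\ge\rho^3$,
\begin{equation}
\P\big(Q(x,y)\le e^{-|z|/(20m)}\ \text{for all particles }x\in\Box_0,\ y\in\Box_z\big)\ge1-e^{-|z|^{1/10}}.\label{corr}
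\end{equation}
\end{theorem}

To see that $\ell_c$ is the exact threshold, consider the transmission from $A$ to $B$ by the vibrations above $E_\ell$,
\begin{equation}
T_\rho(A,B;\ell)=\sup_{t\in\R}\big\|1_B\,e^{-it\sqrt{\mat}}P_\ell\,1_A\big\|\in[0,1].
\end{equation}
Write $A\leftrightarrow_\ell B$ if some path in $\{\xi>\ell\}$ joins $A$ to $B$.

\begin{theorem}[Transmission and connectivity]\label{T:trans}
Let $A,B\subset\R^D$ be nonempty open sets with disjoint closures, with $A$ bounded.
\begin{enumerate}
\item[(a)] For every $\ell\in\R$ and $\epsilon>0$,
\[
\liminf_{\rho\to\infty}\P\big(T_\rho(A,B;\ell)>1-\epsilon\big)\ge\P(A\leftrightarrow_\ell B).
\]
\item[(b)] For $\ell>\ell_c$, $T_\rho(A,B;\ell)$ converges in law, as $\rho\to\infty$, to the indicator of $A\leftrightarrow_\ell B$.
\end{enumerate}
\end{theorem}

\begin{corollary}
Let $\tau_\rho(R,\ell)=\E\,T_\rho(\{|x|<R\},\{|x|>2R\};\ell)$. Then
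\begin{equation}
\lim_{R\to\infty}\lim_{\rho\to\infty}\tau_\rho(R,\ell)=0\quad(\ell>\ell_c),\qquad
\liminf_{R\to\infty}\liminf_{\rho\to\infty}\tau_\rho(R,\ell)>0\quad(\ell<\ell_c).\label{edge}
\end{equation}
The fraction of modes above $E_\ell$, namely $\rho^{-1}\E\operatorname{tr}(1_{\Box_0}P_\ell)$, tends to $\P(\xi(0)>\ell)$. Hence the fraction of exponentially localized modes is at least $\P(\xi(0)>\ell_c)-o(1)$. For $D=2$ and $m\ge3$ this is $\frac12-o(1)$.
\end{corollary}

\begin{proof}
The first limit follows from Theorem~\ref{T:trans}(b) and Lemma~\ref{L:perc}. For $\ell<\ell'<\ell_c$, part (a) gives $\liminf_\rho\tau_\rho(R,\ell)\ge\pi(R,\ell')$, which proves the second.

In a system of $N$ particles, $F\ge0$ has trace $Nf(0)$. The ordered eigenvalues of $V-F$ and of $V$ therefore differ on average by $f(0)$. In the infinite-volume limit, the density of states of $(\mat-\rho)/\sqrt\rho$ and the law of $\xi_\rho(0)$ thus differ by $O(\rho^{-1/2})$ on bounded Lipschitz functions. The latter law tends to that of $\xi(0)$.
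\end{proof}

\section{Screening}\label{S:screen}

From now on $\rho$ is large, and $c,C$ denote positive constants independent of $\rho$ and of the energy. A quantity is \emph{negligible} if it is $O(\rho^{-n})$ for every $n$. An event has \emph{overwhelming} probability if its complement has negligible probability. With $h$ as in Eq.~(\ref{h}), put
\[
\delta=h^{1/4},\qquad \varepsilon_\rho=\exp(-h^{-1/5}),\qquad\Lambda_*=\Lambda_{\rho^4}.
\]
Let $\theta\geq0$ be a smooth even mollifier supported in the unit ball, and let $\theta_a=a^{-D}\theta(\cdot/a)$.

Our assumptions imply $m\ge2$ and $4m-D\ge5$, and hence $f\in H^m\cap H^{9/4}$. Also $f$ is a positive multiple of $r^\nu K_\nu(r)$, with $r=|x|$ and $\nu=m-D/2\ge\frac12$. The identity $(r^\nu K_\nu)'=-r^\nu K_{\nu-1}$ and the asymptotics of Bessel functions give
\begin{gather}
0<f\le Ce^{-r/2},\qquad|\partial^\alpha f|\le C_\alpha e^{-r/2}\min(r,1)^{1-|\alpha|}\quad(|\alpha|\ge1),\label{fdecay}\\
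-rf'(r)\ge c\min(r^2,1)f(r).\label{fmono}
\end{gather}

\subsection{The density field}

We use the scaled Sobolev norms
\[
\|\phi\|_{a,O}^2=\sum_{|\alpha|\le m}a^{2|\alpha|}\int_O|\partial^\alpha\phi|^2 .
\]
An $a$-cube is a half-open cube of the grid $a\Z^D$. The next three lemmas are proved in app.~\ref{A:density}.

\begin{lemma}\label{L:reg}
With overwhelming probability the configuration is \emph{regular}, in the following sense. For $x,x'\in\Lambda_*$ with $|x-x'|\le1$,
\begin{equation}
\sum_{y\in X}e^{-|x-y|/4}\le C\rho,\qquad|V(x)-\rho|\le\rho^{3/4},\qquad|\xi_\rho(x)-\xi_\rho(x')|\le h^{-1/16}|x-x'|^{1/2}.\label{reg}
\end{equation}
For $a\in\{h,\sqrt h\}$, every union $O\subset\Lambda_*$ of $a$-cubes, and all $\phi,\psi\in H^m(\R^D)$,
\begin{equation}
\Big|\frac1\rho\sum_{x\in X\cap O}\phi(x)\overline{\psi(x)}-\int_O\phi\bar\psi\Big|\le h^2\|\phi\|_{a,O}\|\psi\|_{a,O}.\label{sampling}
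\end{equation}
\end{lemma}

In particular, a regular configuration has at most $\rho^C$ particles in $\Lambda_*$, and there $\xi_\rho$ varies by $o(1)$ over distances $O(\delta)$.

\begin{lemma}\label{L:clt}
Let $U_\rho=\theta_h*\xi_\rho$. As $\rho\to\infty$, $U_\rho\to\xi$ in law in $C^2_{\rm loc}(\R^D)$, and $(\xi_\rho-U_\rho)/h\to0$ in probability, locally uniformly.
\end{lemma}

Let $\pi_\rho$ be the annulus crossing probability for $\xi_\rho$, with $\pi_\infty=\pi$.

\begin{lemma}\label{L:perc}
One has $0\le\ell_c<\infty$. If $\ell>\ell_c$, then $\pi_\rho(R,\ell)\le C\exp(-R^{1/4})$ for all $R$ and all sufficiently large $\rho\le\infty$.
\end{lemma}

\subsection{Cutting a mode along a barrier}

To $u\in\ell^1(X)$ we associate the continuous field $\phi_u=\sum_yu(y)f(\cdot-y)$. The form of $\cL$ is
\[
\cE(\phi,\psi)=\sum_{|\alpha|\le m}c_\alpha\int\partial^\alpha\phi\,\overline{\partial^\alpha\psi},\qquad c_\alpha\ge1 .
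\]
By Eq.~(\ref{matern}),
\begin{equation}
Fu=\phi_u|_X,\qquad\cE(\phi_u,\psi)=\sum_yu(y)\overline{\psi(y)},\qquad\|\phi_u\|_{H^m}\le C\|u\|_1.\label{field}
\end{equation}
The equation $\mat u=Eu$ reads $u=-\phi_u/(E-V)$. Where $V<E$, the particles therefore act on $\phi_u$ as a repulsive potential, of mean strength $\rho/(E-V)$. The next lemma uses this without any smoothness assumption on $u$.

\begin{lemma}[Screening]\label{L:screen}
Assume that the configuration is regular. Let $S$ be a compact set whose closed $\delta$-neighborhood $S^+$ lies in $\Lambda_*$. Let $\chi\in C_c^\infty$ be real and locally constant outside $S$, with $\|\chi\|_{C^m}\le\rho$. Suppose that $u\in\ell^1(X)$ satisfies
\[
u(x)=-b(x)\phi_u(x),\qquad\tfrac14\rho^{-3/4}\le b(x)\le1,\qquad x\in X\cap S^+ .
\]
Then the function $\eta=\phi_{\chi u}-\chi\phi_u$, whose restriction to $X$ is $[F,\chi]u$, obeys
\begin{equation}
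\sup_{X\cap S}|u|+\|\eta\|_{H^m}+\sup_xe^{\dist(x,S)/2}|\eta(x)|\le\varepsilon_\rho\|\phi_u\|_{H^m(S^+)}.\label{screen}
\end{equation}
\end{lemma}

\begin{proof}
On a cube, the intermediate derivatives of a function are controlled in $L^2$ by the function and its derivatives of order $m$. Combining this with Eq.~(\ref{sampling}) and absorbing the error, we get
\begin{equation}
\|\phi\|_{a,O}^2\le C\Big[a^{2m}\sum_{|\alpha|=m}\int_O|\partial^\alpha\phi|^2+\frac1\rho\sum_{x\in X\cap O}|\phi(x)|^2\Big]\label{coercive}
\end{equation}
for $a$ and $O$ as in Lemma~\ref{L:reg}.

Now take $a=\sqrt h$ and $\phi=\phi_u$. Let $O_0$ be the union of the $a$-cubes meeting $S$, and obtain $O_{j+1}$ by adding the cubes that touch $O_j$. Then $O_j\subset S^+$ for $j\le ch^{-1/4}$. Choose a smooth $0\le\zeta\le1$, equal to $1$ on $O_j$ and supported in $O_{j+1}$, with $|\partial^\alpha\zeta|\le Ca^{-|\alpha|}$. By Eq.~(\ref{field}),
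\[
\cE(\phi,\zeta\phi)+\sum_xb(x)\zeta(x)|\phi(x)|^2=0.
\]
Multiply by $a^{2m}=\rho^{-1/4}$, and move the integral over $O_{j+1}\setminus O_j$ to the right-hand side. Since $a^{2m}b\ge1/(4\rho)$, Eq.~(\ref{coercive}) gives
\[
\|\phi\|_{a,O_j}^2\le C\big(\|\phi\|_{a,O_{j+1}}^2-\|\phi\|_{a,O_j}^2\big).
\]
Each layer thus gains a factor $C/(C+1)$, as in Widman's hole-filling argument~\cite{Widman}. With the Sobolev embedding on each cube, we obtain
\[
\|\phi\|_{H^m(O_0)}+\sup_{O_0}|\phi|\le\rho^C\exp(-ch^{-1/4})\|\phi\|_{H^m(S^+)} .
\]
This bounds the first term of Eq.~(\ref{screen}).

For the other two, note that $\cE(\eta,\psi)=\cE(\phi,\chi\psi)-\cE(\chi\phi,\psi)$. The integrands cancel outside $S$, so
\[
|\cE(\eta,\psi)|\le C\rho\,\|\phi\|_{H^m(O_0)}\|\psi\|_{H^m(O_0)}.
\]
Take first $\psi=\eta$. Then take $\psi=f(\cdot-x)$, for which $\cE(\eta,\psi)=\eta(x)$ and $\|\psi\|_{H^m(O_0)}\le\rho^Ce^{-\dist(x,S)/2}$.
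\end{proof}

\section{The localized phase}\label{S:loc}

Fix $\ell>\ell_c$. For a ball $\Lambda$, let $\mat_\Lambda=V_\Lambda-F_\Lambda$ be the matrix (\ref{ERM}) built from the $N$ particles in $\Lambda$ alone, and let $G_\Lambda=(\mat_\Lambda-E)^{-1}$. Disjoint balls give independent matrices, and $V_\Lambda\le V$. If $\Lambda'\subset\Lambda$ and $(\mat_\Lambda-E)u=0$ on $\Lambda'$, then
\begin{equation}
u(x)=-\sum_{x'\in\Lambda'}\ \sum_{x''\in\Lambda\setminus\Lambda'}G_{\Lambda'}(x,x')f(x'-x'')\,[u(x')-u(x'')],\qquad x\in\Lambda',\label{gre}
\end{equation}
whenever $G_{\Lambda'}$ exists. Here and below, sums run over particles.

We use a multiscale analysis in the tradition of Refs.~\cite{MSA}. It is given in full, because the standard versions do not cover this operator. For $L\ge\rho$ put
\[
\mu_L=\frac1{4m}+L^{-1/8}\le\frac1{2m}\le\frac14 .
\]
A ball $\Lambda=\Lambda_L(z)$ with $z\in\Z^D$ is \emph{good} at energy $E$ if $G_\Lambda$ exists and
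\begin{equation}
|G_\Lambda(x,y)|<\exp\big(L^{3/4}-\mu_L|x-y|\big)\qquad\text{for all particles }x\in\Box_z,\ y\in\Lambda.\label{good}
\end{equation}
Otherwise it is \emph{bad}. Let $p_L=\sup_{E\ge E_\ell}\P(\Lambda_L\text{ is bad at }E)$.

\subsection{A Wegner estimate from compression}

\begin{lemma}\label{L:wegner}
If $|\Lambda|\ge1$, $E\ge2$ and $0<\sigma\le1$, then
\[
\P\big(\dist(E,\operatorname{spec}\mat_\Lambda)\le\sigma\big)\le C(\rho|\Lambda|)^2\sigma^{1/3}.
\]
\end{lemma}

\begin{proof}
Condition on $N$. Contract the configuration towards the center of $\Lambda$ by a factor $e^{-t}$, with $t$ uniform in $[0,\sigma^{1/3}]$. This changes its law by at most $ND\sigma^{1/3}$ in total variation.

Except with probability $CN^2\sigma^{1/3}$, all initial interparticle distances exceed $\sigma^{1/6}$. By Eq.~(\ref{fmono}), the logarithm of every spring constant then increases with $t$ at rate at least $c\sigma^{1/3}$. The quadratic form of $\mat_\Lambda$ is $\frac12\sum f(x-y)|u(x)-u(y)|^2$, so by the min-max principle the same holds for each ordered positive eigenvalue. An eigenvalue therefore spends a time at most $C\sigma^{2/3}$ in $[E-\sigma,E+\sigma]$. The conditional probability is thus at most $CN^2\sigma^{1/3}$, and it remains to average over $N$.
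\end{proof}

\subsection{The initial scales}

\begin{lemma}\label{L:init}
The probability $p_L$ is negligible, uniformly for $\rho\le L\le\rho^2$.
\end{lemma}

\begin{proof}
Let $\Lambda=\Lambda_L$, and assume that the configuration is regular.

\emph{Energies $E\ge\rho+2\rho^{3/4}$.} Let $v$ be a vector of length $1/(2m)$. For real $p$,
\[
\big|\arg[1+(p+iv)\cdot(p+iv)]\big|\le\arcsin|v|\le\frac{\pi}{2m},
\]
so $\operatorname{Re}\hat f(p+iv)\ge0$. The matrix $e^{v\cdot x}F_\Lambda e^{-v\cdot x}$ therefore has nonnegative Hermitian part. Since $E-V_\Lambda\ge1$, we get $\|e^{v\cdot x}G_\Lambda e^{-v\cdot x}\|\le1$. Choosing $v$ along $x-y$ gives Eq.~(\ref{good}).

\emph{Energies $E_\ell\le E\le\rho+2\rho^{3/4}$.} Fix $\ell_c<\ell''<\ell'<\ell$ and put $d=(\log\rho)^5$. Let $\mathcal W$ be the open $3\delta$-neighborhood of $\{\xi_\rho\ge\ell'\}\cap\Lambda$. By Eq.~(\ref{reg}), $\mathcal W\subset\{\xi_\rho\ge\ell''\}$. Lemma~\ref{L:perc}, a union bound and Lemma~\ref{L:wegner} show that, with overwhelming probability, all components of $\mathcal W$ have diameter at most $d$ and $\|G_\Lambda\|\le\varepsilon_\rho^{-1/4}$.

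Fix a particle $y\in\Lambda$ and let $u=G_\Lambda\delta_y$, extended by zero. Put
\[
s_j=\|\phi_u\|_{H^m(\Lambda_{3jd})}+\|1_{\Lambda_{3jd}}u\|_1 .
\]
Always $s_j\le\rho^C\varepsilon_\rho^{-1/4}$. Suppose that $j\ge1$ and $3(j+1)d\le|y|-\sqrt L$. Let $\Omega$ be the union of $\Lambda_{3jd+1}$ and of the components of $\mathcal W$ that meet it. Then $\partial\Omega\cap\mathcal W=\emptyset$. Let $S$ be the closed $\delta$-neighborhood of $\partial\Omega$, and let $\chi=\theta_\delta*1_\Omega$.

The set $\Omega\cup S^+$ lies in $\Lambda_{3(j+1)d}$. It does not contain $y$, and $V-V_\Lambda\le1$ on it. Since $\xi_\rho<\ell'$ on $S^+$, we have $1\le E-V_\Lambda\le4\rho^{3/4}$ on $S^+$. Lemma~\ref{L:screen} applies with $b=1/(E-V_\Lambda)$. The identities
\[
(\mat_\Lambda-E)\chi u=-\eta|_{X\cap\Lambda},\qquad\chi\phi_u=\phi_{\chi u}-\eta
\]
then give $s_j\le\rho^C\varepsilon_\rho^{3/4}s_{j+1}\le e^{-3d}s_{j+1}$. Iterating over all admissible $j$, if there are any, we find for $x\in\Box_0$
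\[
|G_\Lambda(x,y)|\le s_1\le\rho^C\varepsilon_\rho^{-1/4}\exp\big(\sqrt L+6d-|y|\big).
\]
This implies Eq.~(\ref{good}).
\end{proof}

\subsection{Higher scales}

\begin{lemma}\label{L:msa}
For large $\rho$ and all $L\ge\rho^2$, one has $p_L\le\exp(-L^{1/9})$.
\end{lemma}

\begin{proof}
Put $r=\sqrt L$. By Lemma~\ref{L:init} and induction, it suffices to derive the bound from $p_r\le r^{-2D-1}$. Let $\Lambda=\Lambda_L$ and $n=\lceil L^{1/8}\rceil$. Consider the conditions:
\begin{enumerate}
\item $N\le L^{D+1}$;
\item $\|G_\Lambda\|\le\exp(L^{1/4})$;
\item there are no $n$ pairwise disjoint bad balls $\Lambda_r(z)$ with $z\in\Z^D\cap\Lambda$.
\end{enumerate}
They fail with probabilities at most $e^{-L}$, $L^C\exp(-L^{1/4}/3)$ and $(CL^Dp_r)^n\le e^{-n}$. The sum is below $\exp(-L^{1/9})$. We show that these conditions make $\Lambda$ good.

Take a maximal disjoint family of bad balls, with centers $z_i$. Every bad center is within $2r$ of some $z_i$. Fix a particle $y\in\Lambda$ and define
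\[
\mathcal R=[0,|y|-5r]\setminus\bigcup_i\big[|z_i|-5r,|z_i|+5r\big],\qquad
w(x)=\exp\Big(\mu_L\operatorname{Leb}\big(\mathcal R\cap[|x|,\infty)\big)\Big).
\]
Then $\log w$ is $\mu_L$-Lipschitz and $w(y)=1$. Put $u=G_\Lambda\delta_y$ and $s=\max w|u|$.

Suppose that $w$ is not constant on $\Lambda_r(x)$, where $x\in\Box_z$ is a particle. Then $\dist(|x|,\mathcal R)\le r$, so $\Lambda'=\Lambda_r(z)$ is good, lies in $\Lambda$, and does not contain $y$. Every term in Eq.~(\ref{gre}) has $|x-x'|+|x'-x''|\ge r/2$. Since $\mu_r-\mu_L\ge r^{-1/8}/2$,
\begin{equation}
w(x)|u(x)|\le CN^2\exp\big(r^{3/4}-(\mu_r-\mu_L)r/2\big)\,s\le\exp(-r^{3/4})\,s.\label{gain}
\end{equation}

Next,
\[
[(\mat_\Lambda-E)wu](x')=\delta_y(x')+\sum_xf(x'-x)\Big[\frac{w(x')}{w(x)}-1\Big]w(x)u(x).
\]
If $w$ is constant on $\Lambda_r(x)$, the term $x$ is bounded by $Ce^{-r/4}s$. Otherwise it is bounded by $C\exp(-r^{3/4})s$, by Eq.~(\ref{gain}). Hence
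\[
s\le\exp(L^{1/4})\big[1+CN^2\exp(-L^{3/8})\,s\big],
\]
and so $s\le2\exp(L^{1/4})$. For $x\in\Box_0$ we have $\log w(x)\ge\mu_L|x-y|-Cnr$, with $nr\le2L^{5/8}$. This proves Eq.~(\ref{good}).
\end{proof}

\subsection{Proof of Theorem~\ref{T:loc}}

We first pass from a fixed energy to all energies (for a related reduction, see~\cite{ETV}). Let $L=|z|/3$. The bad energies of a ball form a closed subset of $[E_\ell,\infty)$ with at most $C(N+1)^3$ components. Indeed, each entry of $G_\Lambda$ is a rational function of $E$, of degree at most $N$, which vanishes at infinity.

If the bad sets of $\Lambda_L$ and $\Lambda_L(z)$ intersect, the left endpoint of a component of one belongs to the other. The two sets are independent. Conditioning on either one and using Lemma~\ref{L:msa}, we see that they intersect with probability at most $L^C\exp(-L^{1/9})$.

For $\Lambda'=\Lambda_L$ good and $x\in\Box_0$, the sum of the absolute values of the coefficients in Eq.~(\ref{gre}) is at most
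\[
C\exp(L^{3/4})\,\#(X\cap\Lambda_L)\sum_{x''\in X\setminus\Lambda_L}e^{-|x''|/(4m)} .
\]
This quantity has mean at most $e^{-L/(5m)}$. It is therefore at most $e^{-L/(6m)}$, except with probability $e^{-L/(30m)}$. The same holds for the ball around $z$.

Outside these exceptional events, let $\Lambda$ contain both balls, and let $\psi_j,\lambda_j$ be an orthonormal eigensystem of $\mat_\Lambda$. At each $\lambda_j\ge E_\ell$ one of the two balls is good. Apply Eq.~(\ref{gre}) in that ball, and use $\sum_j|\psi_j(x')\psi_j(y')|\le1$, valid for any two particles. For $x\in\Box_0$ and $y\in\Box_z$ this gives
\[
\sum_{\lambda_j\ge E_\ell}|\psi_j(x)\psi_j(y)|\le2e^{-L/(6m)}\le e^{-|z|/(20m)}.
\]
As $\Lambda\uparrow\R^D$, $\mat_\Lambda\to\mat$ on finitely supported vectors, and hence in the strong resolvent sense. Now $Q(x,y)$ is the total variation of a spectral measure on the open set $(E_\ell,\infty)$, and this is lower semicontinuous under weak convergence. Eq.~(\ref{corr}) follows.

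By stationarity and the Borel--Cantelli lemma, almost surely $Q(x,y)\le C_xe^{-|y|/(20m)}$ for all particles $x,y$. Each orbit $\{e^{-it\mat}P_\ell\delta_x\}_{t\in\R}$ is then precompact, so by the RAGE theorem the spectrum above $E_\ell$ is pure point. If $\Pi_\lambda$ are the eigenprojections,
\begin{equation}
Q(x,y)=\sum_{\lambda>E_\ell}|\Pi_\lambda(x,y)|.\label{Qsum}
\end{equation}
The vectors $\Pi_\lambda\delta_x$ have the stated decay and span the eigenspaces. Gram--Schmidt orthogonalization in each eigenspace completes the proof.\qed

\section{The transmission}\label{S:trans}

\subsection{Classical trajectories}

\begin{lemma}\label{L:ray}
Let $U\in C^2(\R^D)$ satisfy $U(q)\le C(1+|q|)$, and let $\lambda$ be a regular value of $U$. Any two distinct points of one component of $\{U>\lambda\}$ are joined by a trajectory of the Hamiltonian $U(q)-|k|^{-2m}$ with energy $\lambda$.
\end{lemma}

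\begin{proof}
Put $w=U-\lambda$. For small $\epsilon>0$ choose a smooth positive function $n$ on $(0,\infty)$ such that
\[
n(w)=w^{-1/(2m)}\ \ (w\ge\epsilon),\qquad n(w)\propto1/w\ \ (w\le\epsilon/2),\qquad\frac{n'}{n}\le-\frac1{2mw}.
\]
The metric $n(w(q))|dq|$ is complete on the component. Indeed, $w$ is locally Lipschitz and vanishes on the boundary, and $n(w)\ge w^{-1/(2m)}\ge c/(1+|q|)$. By the Hopf--Rinow theorem a minimizing geodesic joins the two points. Its length is at most that of a fixed path, which does not depend on $\epsilon$ once $\epsilon$ is small. The geodesic therefore stays in a ball independent of $\epsilon$.

Parametrize it so that $|\dot q|=n$ and $\ddot q=nn'\nabla w$. Suppose that the minimum of $w$ along it is less than $\epsilon$. This minimum is attained at an interior time, where
\[
0\le\frac{d^2}{dt^2}w(q)\le n^2\Big[\|\nabla^2w\|-\frac{|\nabla w|^2}{2mw}\Big].
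\]
For small $\epsilon$ this is impossible, because in the ball $|\nabla w|$ is bounded below near $\{w=0\}$. Thus $w\ge\epsilon$ along the geodesic. There the hypersurfaces $|k|^2-n^2=0$ and $U-|k|^{-2m}=\lambda$ coincide, and the two Hamiltonian flows on them differ by a positive time change.
\end{proof}

\subsection{From wave packets to particles}

Restricting a smooth wave to the particles does not give an approximate solution. The sampling noise in $\rho^{-1/2}F$ is of order one, whereas we need errors $o(h)$. A small correction removes this noise. Put
\[
\cL_h=h^{2m}\cL,\qquad\|u\|_X^2=\frac1\rho\sum_x|u(x)|^2,\qquad\|\varphi\|_*=\sum_{|\alpha|\le3m}h^{|\alpha|}\|\partial^\alpha\varphi\|_2 .
\]

\begin{lemma}\label{L:lift}
Fix $R$. For a regular configuration there is a linear map $\Gamma$, from smooth functions supported in $\Lambda_R$ to vectors supported in $\Lambda_{R+2}$, such that
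\[
\|\Gamma\varphi-\cL_h\varphi\|_X+\|\rho^{-1/2}F\,\Gamma\varphi-\varphi\|_X\le Ch^2\|\varphi\|_* .
\]
\end{lemma}

\begin{proof}
Let $O$ be the union of the $h$-cubes meeting $\Lambda_{R+3}$. Put $Y=X\cap O$ and $\psi=\cL_h\varphi$. Since $F\ge0$, there is a unique $u$ supported in $Y$ with
\[
u+\rho^{-1/2}\phi_u=\psi+\varphi\quad\text{on }Y.
\]
Let $v=\rho^{-1/2}\phi_u-\varphi$, so that $u=\psi-v$ on $Y$. As $h^{2m}=\rho^{-1/2}$, Eq.~(\ref{field}) gives
\[
h^{2m}\cE(v,v)+\frac1\rho\sum_Y|v|^2=\frac1\rho\sum_Y\psi\bar v-\int\psi\bar v .
\]
By Eqs.~(\ref{sampling}) and (\ref{coercive}), the left-hand side is at most $Ch^4\|\varphi\|_*^2$. In particular $\|\phi_u\|_{H^m}\le\rho^C\|\varphi\|_*$.

Fix a smooth $0\le\chi\le1$, equal to $1$ on $\Lambda_{R+1}$ and supported in $\Lambda_{R+2}$, and set $\Gamma\varphi=\chi u$. On $X$ we have
\[
\Gamma\varphi=\psi-\chi v,\qquad\rho^{-1/2}F\,\Gamma\varphi=\varphi+\chi v+\rho^{-1/2}\eta ,
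\]
with $\eta=\phi_{\chi u}-\chi\phi_u$. On $Y\setminus\Lambda_R$, $u=-\rho^{-1/2}\phi_u$. Lemma~\ref{L:screen} with $S=\{R+1\le|x|\le R+2\}$, together with Eq.~(\ref{reg}), shows that $\|\eta\|_X$ is at most a negligible multiple of $\|\varphi\|_*$.
\end{proof}

\subsection{Connected regions: proof of Theorem~\ref{T:trans}(a)}

By Lemmas~\ref{L:reg} and~\ref{L:clt} and the Skorokhod representation, every sequence $\rho\to\infty$ has a subsequence along which the configurations can be coupled with $\xi$ as follows. Almost surely they are eventually regular, $U_\rho\to\xi$ in $C^2_{\rm loc}$, and $\xi_\rho-U_\rho=o(h)$ locally uniformly. It suffices to show that $T_\rho\to1$ almost surely on the event $A\leftrightarrow_\ell B$.

Almost surely $\xi(q)\le C(1+|q|)$. Also, every rational number is almost surely a regular value of $\xi$. This follows from Bulinskaya's lemma~\cite{AT}, applied to $(\xi,\nabla\xi)$: a $C^1$ random map $\R^D\to\R^{D+1}$ with bounded one-point densities almost surely misses any given point. Lemma~\ref{L:ray} thus gives a trajectory of Eq.~(\ref{classical}), of energy $\lambda>\ell$, which starts in $A$ and is in $B$ at some time $t_1$.

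Put $K(k)=-|k|^{-2m}$. Let $(q_t,k_t)$ be the trajectory of $U_\rho(q)+K(k)$ with the same initial point. It converges to the previous one uniformly on $[0,t_1]$. Let $U^t$ and $K^t$ be the second-order Taylor polynomials of $U_\rho$ at $q_t$ and of $K$ at $k_t$. Following the standard construction of coherent states~\cite{coherent}, set
\begin{equation}
\psi_t(x)=h^{-D/4}e^{i[a_t+k_t\cdot(x-q_t)]/h}\,g_t\Big(\frac{x-q_t}{\sqrt h}\Big),\label{packet}
\end{equation}
where $g_0$ is a normalized Gaussian, $a_0=0$, and
\[
\dot a_t=k_t\cdot\dot q_t-U_\rho(q_t)-K(k_t),\qquad i\partial_tg_t(y)=\tfrac12\big[y\cdot U_\rho''(q_t)y-\nabla\cdot K''(k_t)\nabla\big]g_t(y).
\]
The $g_t$ are normalized Gaussians. They and their time derivatives stay bounded in Schwartz space, uniformly in $\rho$. Substitution shows that
\begin{equation}
ih\,\partial_t\psi_t=\big[U^t(x)+K^t(-ih\nabla)\big]\psi_t.\label{quadratic}
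\end{equation}

Fix a smooth cutoff $\beta$, equal to $1$ near the limiting trajectory, and define
\[
\varphi_t=-\beta K^t(-ih\nabla)\psi_t,\qquad u_t=\Gamma\varphi_t .
\]
Both $\|\varphi_t\|_*$ and $\|h\partial_t\varphi_t\|_*$ are bounded. Consider the polynomial $-(h^2+k^2)^mK^t(k)-1$. Written in the variable $(k-k_t)/\sqrt h$, its coefficients and their time derivatives are $O(h^{3/2})$. Up to negligible cutoff terms, $\cL_h\varphi_t-\beta\psi_t$ is therefore $\beta$ times a packet (\ref{packet}) whose profile, together with its time derivative, is $O(h^{3/2})$ in Schwartz space. Lemma~\ref{L:lift} and Eq.~(\ref{sampling}) now give, with errors $O(h^{3/2})$ in $\|\cdot\|_X$,
\begin{equation}
u_t\approx\beta\psi_t,\qquad h\partial_tu_t\approx\beta\,h\partial_t\psi_t,\qquad-\rho^{-1/2}Fu_t\approx\beta K^t(-ih\nabla)\psi_t.\label{approx}
\end{equation}

The Hessians $U_\rho''$ are locally equicontinuous, so on the support of $\beta$
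\[
|\xi_\rho(x)-U^t(x)|\le o(h)\,\big(1+|x-q_t|^4/h^2\big).
\]
By Eq.~(\ref{sampling}) it follows that $\|(\xi_\rho-U^t)\beta\psi_t\|_X=o(h)$. Let $\mathcal H=(\mat-\rho)/\sqrt\rho=\xi_\rho-\rho^{-1/2}F$. Eqs.~(\ref{quadratic}) and (\ref{approx}) imply $\|(ih\partial_t-\mathcal H)u_t\|_X=o(h)$, uniformly on $[0,t_1]$. By Duhamel's formula,
\[
e^{-it_1\mathcal H/h}u_0=u_{t_1}+o(1).
\]
The same equations show that $\|u_t\|_X\to1$, and that $1_{A^c}u_0$, $1_{B^c}u_{t_1}$ and $(\mathcal H-\lambda)u_0$ tend to zero. In particular $P_\ell u_0=u_0+o(1)$. Finally, on the spectral subspace $|\mathcal H-\lambda|\le1$,
\[
\frac{2t_1}h\sqrt\mat=\frac{2t_1\sqrt\rho}h+\frac{t_1}h\mathcal H+O(h^{2m-1}).
\]
Thus $e^{-it\sqrt\mat}$, at $t=2t_1/h$, carries $u_0$ to $u_{t_1}$ up to a phase and an error $o(1)$. Hence $T_\rho\to1$.\qed

\subsection{Detuning neighboring cavities}

For the converse we must exclude resonances between cavities at a distance of order one. Their spectra are strongly dependent, and compression moves both. We use instead a displacement of the particles that stiffens one side of the barrier only.

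Fix finite unions of closed dyadic cubes $I$ and $I'$, with $I$ contained in the interior of $I'$. Let $S$ be the closure of $I'\setminus I$, and put $\Lambda=\Lambda_{2\rho^3}$ and $J=\Lambda\setminus I'$. Fix a smooth $0\le\chi\le1$, equal to $1$ on $I$ and supported in $I'$. We write $\mat^I,\mat^J,\mat^\Lambda$ for the principal submatrices of $\mat$. Unlike $\mat_\Lambda$, they contain the full stiffness $V$.

\begin{lemma}\label{L:detune}
There is $C_0$ such that, with probability tending to one, no eigenvalue of $\mat^I$ in $[E_\ell-1,\infty)$ lies within $\rho^{-C_0}$ of an eigenvalue of $\mat^J$.
\end{lemma}

\begin{proof}
Choose $z$ with $I'+z$ disjoint from $I'$, and put
\[
g=\chi-\chi(\cdot-z),\qquad v=-z\,\cL\int_0^1\chi(\cdot-sz)\,ds .
\]
Then $g=1$ on $I$ and $g\le0$ on $J$. The vector field $v$ is smooth and compactly supported, and $-f*\operatorname{div}v=g$. Move the particles along the flow of $v$ for a time $t$, uniform in $[0,\rho^{-2}]$. Given $t$, the result is a Poisson process whose intensity differs from $\rho$ by $O(\rho t)$ on a fixed compact set. The law of $X$ therefore changes by $O(1/\rho)$ in total variation, and it suffices to prove the claim for the moved configuration.

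With probability $1-O(1/\rho)$, no particle crosses the boundary of $I$ or $J$ during the motion. The stiffness of a moving particle has derivative
\[
\dot V(x)=\sum_y\kappa(x,y),\qquad\kappa(x,y)=\nabla f(x-y)\cdot[v(x)-v(y)],\qquad\int\kappa(x,y)\,dy=g(x).
\]
By Eq.~(\ref{fdecay}), $|\kappa|+|\nabla\kappa|\le Ce^{-|x-y|/2}$. The proof of Eq.~(\ref{reg}) thus also gives $|\dot V-\rho g|\le\rho^{3/4}$ on $\Lambda$ at $t=0$, with overwhelming probability. For a regular initial configuration, $V$ and $\dot V$ change by $O(1/\rho)$ during the motion, and $\mat^I,\mat^J$ change by $O(1/\rho)$ in norm.

For finitely supported $u$, Eq.~(\ref{field}) gives
\[
\langle u,Fu\rangle=\sup\Big\{\Big|\sum_yu(y)\overline{\phi(y)}\Big|^2:\ \cE(\phi,\phi)\le1\Big\}.
\]
Composition with the flow over a time $s$ changes $\cE(\phi,\phi)$ by a factor $1+O(s)$. Hence $|\langle u,\dot Fu\rangle|\le C\langle u,Fu\rangle$ at every time. If $u$ is a normalized eigenvector of $\mat^I$ or $\mat^J$ with eigenvalue $\lambda\ge E_\ell-3$, then
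\[
\langle u,Fu\rangle=\langle u,Vu\rangle-\lambda\le C\rho^{3/4}.
\]

By first-order perturbation theory, the ordered eigenvalues of $\mat^I$ above $E_\ell-3$ have derivative at least $\rho-C\rho^{3/4}$ for almost every $t$. Those of $\mat^J$ have derivative at most $C\rho^{3/4}$. A pair that violates the claim at some time stays above $E_\ell-3$ throughout the motion. It therefore violates the claim during a time at most $4\rho^{-C_0-1}$. There are at most $\rho^C$ pairs, so a large $C_0$ suffices.
\end{proof}

\subsection{Disconnected regions: proof of Theorem~\ref{T:trans}(b)}

\subsubsection{A single barrier}

Take $I,I'$ as above, with $A\subset I$ and $B\cap I'=\emptyset$. We claim that, for $\ell'<\ell$ and $\epsilon>0$,
\begin{equation}
\P\Big(\max_S\xi_\rho<\ell',\ T_\rho(A,B;\ell)>\epsilon\Big)\longrightarrow0.\label{barrier}
\end{equation}
Assume that $\max_S\xi_\rho<\ell'$, that the configuration is regular, and that the conclusion of Lemma~\ref{L:detune} holds. By Theorem~\ref{T:loc} and Markov's inequality, we may also assume that $\sum_{y\notin\Lambda}Q(x,y)$ is negligible, uniformly over the particles $x\in A$. Fix such a particle, and for eigenvalues $\lambda>E_\ell$ put
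\[
\psi_\lambda=\Pi_\lambda\delta_x,\qquad r_\lambda=\varepsilon_\rho\|\psi_\lambda\|_1+\|1_{\Lambda^c}\psi_\lambda\|_1 .
\]
By Eq.~(\ref{Qsum}) and $Q\le1$, the sum $\sum_\lambda r_\lambda$ is negligible. We show that
\begin{equation}
\min\big(\|1_I\psi_\lambda\|,\|1_J\psi_\lambda\|\big)\le\rho^Cr_\lambda.\label{either}
\end{equation}

If $\lambda>\rho+2\rho^{3/4}$, this follows from $\mat^\Lambda\le\rho+\rho^{3/4}$ and $\|(\mat^\Lambda-\lambda)1_\Lambda\psi_\lambda\|\le\rho^Cr_\lambda$.

Otherwise Lemma~\ref{L:screen} applies to $\psi_\lambda$, with $b=1/(\lambda-V)$. It bounds $\eta$, and also $\psi_\lambda$ on $S$, by $Cr_\lambda$. Restrict the identities $(\mat-\lambda)\chi\psi_\lambda=-\eta$ and $(\mat-\lambda)(1-\chi)\psi_\lambda=\eta$ to $I$ and $J$ respectively. The contributions of the particles in $S\cup\Lambda^c$ are at most $\rho^Cr_\lambda$, so
\[
\|(\mat^I-\lambda)1_I\psi_\lambda\|+\|(\mat^J-\lambda)1_J\psi_\lambda\|\le\rho^Cr_\lambda .
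\]
By Lemma~\ref{L:detune}, $\lambda$ is at distance at least $\rho^{-C_0}/2$ from one of the two spectra. This proves Eq.~(\ref{either}).

Let $\Sigma$ be the set of eigenvalues for which the first norm in Eq.~(\ref{either}) is the smaller. Since $x\in I$, the quantity $\|1_\Sigma(\mat)\delta_x\|^2=\sum_{\lambda\in\Sigma}\psi_\lambda(x)$ is negligible. Since $B\subset J\cup\Lambda^c$, so is $\sum_{\lambda\notin\Sigma}\|1_B\psi_\lambda\|$. Hence $\|1_Bg(\mat)P_\ell\delta_x\|$ is negligible, uniformly in $|g|\le1$. Summing over the $O(\rho)$ particles of $A$ proves Eq.~(\ref{barrier}).

\subsubsection{Existence of a barrier}

Let $\ell_{AB}$ be the supremum, over paths from $A$ to $B$, of the minimum of $\xi$ along the path. The event $A\leftrightarrow_\ell B$ is $\{\ell_{AB}>\ell\}$. By Lemma~\ref{L:perc}, almost surely for every $\ell_1>\ell_c$ the union $\Omega$ of the components of $\{\xi>\ell_1\}$ meeting $A$ is bounded.

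Suppose that $\ell_{AB}<\ell$, and choose rationals with $\max(\ell_c,\ell_{AB})<\ell_1<\ell'<\ell$. The sets
\[
\bar A\cup\big(\{\xi\ge\ell'\}\cap\Omega\big)\qquad\text{and}\qquad\bar B\cup\big(\{\xi\ge\ell'\}\setminus\Omega\big)
\]
are closed and disjoint, and the first is compact. We can choose $I,I'$ so that the first lies in the interior of $I$ and the second misses $I'$. Then $\max_S\xi<\ell'$. There are countably many choices of $(I,I',\ell')$, and each defines an open event for $\xi$. Applying Eq.~(\ref{barrier}) and Lemma~\ref{L:clt} to finite unions of these events gives
\[
\liminf_{\rho\to\infty}\P(T_\rho\le\epsilon)\ge\P(\ell_{AB}<\ell).
\]

In view of part (a), it remains to check that $\P(\ell_{AB}=\ell)=0$. On this event $\ell_{AB}$ equals, for large integer $R$, the variable $\ell_{AB}^R$ defined with paths in $\Lambda_R$. Take $g\in C_c^\infty$ equal to $1$ on $\Lambda_R$. Since $g=f*\cL g$, the Cameron--Martin theorem shows that $\xi$ and $\xi+sg$ have equivalent laws. So do $\ell_{AB}^R$ and $\ell_{AB}^R+s$, for every real $s$. One atom would thus produce uncountably many, and so $\ell_{AB}^R$ has none.\qed

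\section{Conclusions}

For the couplings (\ref{matern}), the part of the spectrum where the high-density expansion fails is governed by the geometry of a single Gaussian field. Its one-point law gives the density of states. Its critical level $\ell_c$ gives the threshold for transport as $\rho\to\infty$, Eq.~(\ref{edge}), and above any higher level the modes are Anderson localized already at large finite density.

We have not shown that extended states exist below the threshold at fixed $\rho$. They are expected for $D\ge3$. For $D=2$ one expects instead a localization length that is finite but diverges with $\rho$. The behavior exactly at $\ell_c$ is also open.

The proof uses the fact that $1/\hat f$ is a polynomial, and some restriction on $f$ appears to be necessary. Heuristically, the screening rate is the distance from the real axis to the zeros of $1+\sqrt\rho\hat f(p)$. This is of order $1/h$ for our couplings, but only $(\log\rho)^{-1/2}$ for Gaussian $f$. In the Gaussian case barriers of fixed width should become transparent, and we do not expect the same threshold.

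\appendix

\section{Proof of Lemmas~\ref{L:reg}--\ref{L:perc}}\label{A:density}

Put $W_\rho(g)=\rho^{-1/2}[\sum_{x\in X}g(x)-\rho\int g]$, so that $\xi_\rho(x)=W_\rho(f(x-\cdot))$, and let $W_\infty$ be white noise. The variable $W_\rho(g)$ is centered, and its cumulant of order $j\ge2$ is $\rho^{1-j/2}\int g^j$. Hence, for each finite $q$,
\begin{equation}
\|W_\rho(g)\|_{L^q(\P)}\le C_q\big(\|g\|_2+\rho^{-1/2}\|g\|_\infty\big).\label{moment}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{L:reg}]
By Eqs.~(\ref{moment}) and (\ref{fdecay}), $\|\xi_\rho(x)\|_{L^q}\le C_q$ and $\|\xi_\rho(x)-\xi_\rho(x')\|_{L^q}\le C_q|x-x'|$. Kolmogorov's criterion bounds all moments of the $C^{1/2}$ norm of $\xi_\rho$ on balls of fixed radius. Markov's inequality and a union bound give the last two estimates in Eq.~(\ref{reg}). The first follows from Eq.~(\ref{moment}) at lattice points, since the sum changes by a bounded factor within a cell.

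By the Cauchy--Schwarz inequality it suffices to prove Eq.~(\ref{sampling}) for single $a$-cubes. Rescale such a cube to the unit cube $\Box$. The intensity becomes $n=\rho a^D\ge h^{-5}$. Extend $g\in H^m(\Box)$ to a $2\pi$-periodic function of comparable norm, and expand it in a Fourier series. This gives
\[
|W_n(1_\Box g)|\le CZ\|g\|_{H^m(\Box)},\qquad Z^2=\sum_{k\in\Z^D}\frac{|W_n(1_\Box e^{ik\cdot x})|^2}{(1+k^2)^m}.
\]
Since $2m>D$, all moments of $Z$ are bounded by Eq.~(\ref{moment}), and $H^m(\Box)$ is an algebra. Taking $g=\phi\bar\psi$ yields Eq.~(\ref{sampling}) with constant $CZn^{-1/2}\le CZh^{5/2}$. With overwhelming probability this is at most $h^2$ for all cubes in $\Lambda_*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:clt}]
The function $f_h=\theta_h*f$ is bounded in $H^{9/4}$, and its derivatives of order at most three are bounded by $Ch^{-2}$. Since $\rho^{-1/2}\le h^4$, Eq.~(\ref{moment}) gives, for $|\alpha|\le2$ and $|x-x'|\le1$,
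\[
\|\partial^\alpha U_\rho(x)\|_{L^q}\le C_q,\qquad\|\partial^\alpha U_\rho(x)-\partial^\alpha U_\rho(x')\|_{L^q}\le C_q|x-x'|^{1/4}.
\]
Kolmogorov's criterion gives tightness in $C^2_{\rm loc}$. The cumulants identify the limit as $\xi$.

The function $g=f-f_h$ is bounded and Lipschitz uniformly in $h$, with $\|g\|_2\le Ch^2$ and $\|\nabla g\|_2\le Ch$. Thus $\|g(\cdot+x)-g\|_2\le Ch^{3/2}|x|^{1/2}$. By the same criterion, the supremum of $h^{-3/2}|\xi_\rho-U_\rho|$ over a fixed ball has bounded moments.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:perc}]
Consider the planar square $[0,2R]\times[-R,R]\times\{0\}^{D-2}$. Either $\{\xi\ge0\}$ crosses it horizontally or $\{\xi\le0\}$ crosses it vertically. By symmetry $\pi(R,0)\ge\frac12$, so $\ell_c\ge0$.

The rest is the usual renormalization with sprinkling (see, e.g., Ref.~\cite{MV}). By Eq.~(\ref{fdecay}) and the Sobolev embedding, for $R\ge1$ and uniformly in $\rho\le\infty$,
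\[
\E\sup_{x\in\Lambda_{2R}}\big|\xi_\rho(x)-W_\rho\big(1_{\Lambda_{3R}}f(x-\cdot)\big)\big|^2\le Ce^{-R/2}.
\]
Cover $\partial\Lambda_{10R}$ and $\partial\Lambda_{20R}$ by a bounded number of balls of radius $R$ centered on them. A crossing at scale $10R$ produces crossings at scale $R$ around two centers at distance at least $10R$. The two corresponding truncated fields are independent. Therefore
\[
\pi_\rho(10R,s+2/R)\le C_1\pi_\rho(R,s)^2+C_1e^{-R/4},
\]
with $C_1$ independent of $s$ and $\rho$. If $R_0$ is large and $4C_1\pi_\rho(R_0,s)\le e^{-1}$, induction gives
\[
4C_1\pi_\rho(10^jR_0,s+3/R_0)\le\exp(-2^j)\qquad(j\ge0).
\]
Another covering handles the intermediate radii. Since $\log2/\log10>\frac14$, we get $\pi_\rho(R,s+3/R_0)\le C\exp(-R^{1/4})$.

For $\rho=\infty$ and fixed $R_0$, the starting condition holds when $s$ is large. Hence $\ell_c<\infty$. If $\ell>\ell_c$, take $s\in(\ell_c,\ell)$, and then $R_0$ large with $s+3/R_0<\ell$ and $4C_1\pi(R_0,s)<e^{-1}$. The crossing event is closed in the uniform topology. By Lemma~\ref{L:clt}, the starting condition therefore holds for all large $\rho$ as well.
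\end{proof}

\end{document}
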